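# Exact zeros in nonnegative matrix factorization of noisy data: a transition at rank √N and the sparsity of HALS iterates

Claude

*Autonomous unpublished manuscript*

**Abstract**
Nonnegative Matrix Factorization (NMF) is valued for its sparse factors, although its objective function contains no sparsity penalty. We prove that exact zeros are forced once the factorization rank is large. The $M\times N$ data matrix, with $N\le M=O(N)$, is the sum of standard Gaussian noise and a nonnegative signal with entries at most $N^{o(1)}$. The rank is $K=N^{\alpha+o(1)}$, and all results hold with probability tending to one.

Let the signal have low rank and let $1/2<\alpha<1$. At every stationary point that fits the data as well as the signal does, the fractions of zeros in the two factors add up to at least $k/K-o(1)$. Here $k$ counts the singular values of the fit that are of order at least $\sqrt N$. If the point is a local minimizer, the sum is also at least $1/2-o(1)$. If $M/N$ stays away from one, then at every stationary point that is nearly as good as copying $K$ columns of the data, only a polynomially small fraction of the smaller factor is nonzero, while the larger factor is almost fully dense. For arbitrary signals, a weaker bound holds when $2/3<\alpha<1$. Neither exponent $1/2$ nor $2/3$ can be lowered. The bounds for stationary points extend, under the same hypotheses, to all but polynomially many iterates of the Hierarchical Alternating Least Squares (HALS) algorithm of Sano, Migita and Takahashi.

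**Keywords** Nonnegative matrix factorization · Sparsity · Hierarchical alternating least squares algorithm · Random matrices

## 1 Introduction

Nonnegative Matrix Factorization (NMF) represents nonnegative data as additive combinations of nonnegative components. Its popularity goes back to the observation of Lee and Seung [12] that the computed factors are often sparse, so that the components can be read as parts. For an $M\times N$ matrix $X$ and a rank $K$, the standard formulation is

$$
\begin{aligned}
&\text{minimize}\quad f(W,H)=\tfrac12\|X-WH^{\mathrm T}\|_{\mathrm F}^2\\
&\text{subject to}\quad W\in\mathbb R_+^{M\times K},\quad H\in\mathbb R_+^{N\times K}.
\end{aligned}\tag{1}
$$

The Hierarchical Alternating Least Squares (HALS) algorithm [2] is one of the most widely used methods for (1). Sano, Migita and Takahashi [15] designed a globally convergent update rule for it that permits variables to be exactly zero. In their experiments, about 22% of the variables vanished on an image dataset and about 51% on a document dataset, almost regardless of the initial point. Their theory shows that zeros are allowed. It does not show that any will occur.

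Earlier explanations of sparsity rely on special structure. Donoho and Stodden [4] assume that the data are generated by separated parts. Gillis and Glineur [7] deduce zeros in the factors from zeros in the data under an underapproximation constraint, and Seraghiti *et al.* [16] study the sparsity induced by the $\ell_1$ loss on sparse data. Krone and Kubjas [10] obtain $K^2-K+1$ zeros for infinitesimally rigid exact factorizations, which is a vanishing fraction of the variables when $K\ll N$. In the other direction, Hoyer [9] points out that NMF does not always produce parts. Lu *et al.* [13] report datasets whose truncated singular value decomposition can be rotated into the nonnegative orthant.

In this paper, we count the zeros of stationary points of (1) for large matrices of comparable dimensions that consist of a signal of size $N^{o(1)}$ and standard Gaussian noise. The signal need not be sparse. With $K=N^{\alpha+o(1)}$ and $\alpha<1$, we obtain the following results.

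- For a signal of rank $o(K)$ and $\alpha>1/2$, each dimension of the fit that reaches the noise scale costs one column's worth of exact zeros, up to $o(K)$ columns. This holds at every stationary point that fits the data as well as the signal does (Theorem 3).
- If the signal has rank at most $\sqrt N$, $\alpha>1/2$ and $M/N$ stays away from one, we can tell where the zeros are. At every stationary point nearly as good as copying columns of $X$, the factor $H$ is polynomially sparse and $W$ is almost fully dense (Theorem 4).
- A weaker form of the first bound holds for every signal when $\alpha>2/3$ (Theorem 5). Below either exponent there are signals for which all global minimizers have a vanishing fraction of zeros (Theorem 6).

These bounds use only first-order conditions and tolerate polynomially small violations of them. This matters because the HALS algorithm is guaranteed to approach stationary points, not local minimizers. We therefore obtain guarantees for its actual iterates (Theorem 7).

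The proofs start from the fact that nonnegative components cannot cancel, so that their total size is limited by the data. The same fact underlies norm-based bounds on the nonnegative rank [5]. We combine it with three known techniques: Maurey's random approximation [14], conditioning on a projection of a Gaussian matrix (see, e.g., [1]), and a counting argument against sparse representations of noise (see, e.g., [6]). The new step is to show that the Lagrange multipliers of a stationary point, which are supported on its zeros, must represent a large block of independent noise.

Section 2 introduces the model and notation, and Sect. 3 reviews the HALS algorithm and known results. Section 4 states and proves the sparsity bounds. Section 5 shows that the exponents are sharp, Sect. 6 applies the bounds to the HALS algorithm, and Sect. 7 concludes.

## 2 Notations and definitions

The columns of $W$ and $H$ are denoted by $w_k$ and $h_k$. We write $Y=WH^{\mathrm T}$ and $E=X-Y$, so that $\nabla_Wf=-EH$ and $\nabla_Hf=-E^{\mathrm T}W$. The Frobenius inner product is $\langle\cdot,\cdot\rangle$, the Euclidean or spectral norm is $\|\cdot\|_2$, and the entrywise $\ell_1$-norm is $\|\cdot\|_1$. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$. The orthogonal projector onto a subspace $\mathcal U$ is $P_{\mathcal U}$, and $P_{\mathcal U}^\perp=I-P_{\mathcal U}$.

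Throughout the paper, $N\to\infty$ and

$$
N\le M=O(N),\qquad K=N^{\alpha+o(1)},\qquad X=\bar X+G. \tag{2}
$$

Here $\alpha\in(0,1)$ is fixed and $G$ has independent standard normal entries. The *signal* $\bar X$ is deterministic, with entries in $[0,\mu]$, where $1\le\mu=N^{o(1)}$. "With high probability" means with probability tending to one. If the entries of $\bar X$ are at least $\frac14\log N$, then $X$ is positive with high probability. Otherwise (1) is still meaningful, and we assume $X\ge0$ only where stated.

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ depending only on the bound on $M/N$. We write $a\preccurlyeq b$ if $a\le N^{o(1)}b$. All estimates are for sufficiently large $N$.

**Definition 1** The fraction of entries of a matrix $A$ that are exactly zero is denoted by $\zeta(A)$. For $\lambda\ge0$, the *effective rank* $\operatorname{rank}_\lambda(Y)$ is the number of singular values of $Y$ that exceed $\lambda\sqrt N$. The *gain* of $(W,H)$ over the signal is

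$$
g(W,H)=\|G\|_{\mathrm F}^2-\|E\|_{\mathrm F}^2=2\langle G,Y-\bar X\rangle-\|Y-\bar X\|_{\mathrm F}^2 .
$$

**Definition 2** A feasible point is *$\kappa$-stationary* if every partial derivative of $f$ is at least $-\kappa$, and those with respect to positive variables are at most $\kappa$. A *stationary point* is a $0$-stationary point. A point is *nearly stationary* if it is stationary, or if it is $N^{-3}$-stationary and $\|w_k\|_2=1$ for all $k$.

We use two standard estimates. First, the singular values of a standard Gaussian $M\times n$ matrix with $n\le M$ lie within $\sqrt n+t$ of $\sqrt M$ with probability at least $1-2e^{-t^2/2}$ [3]. Second, a chi-squared variable satisfies [11]

$$
\mathbb P\big(\chi_d^2\ge d+2\sqrt{dx}+2x\big)\le e^{-x},\qquad \mathbb P\big(\chi_d^2\le d-2\sqrt{dx}\big)\le e^{-x}. \tag{3}
$$

In particular, the event $\mathcal E=\{\|G\|_2\le3\sqrt M\}$ has high probability. On $\mathcal E$,

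$$
|\langle G,B\rangle|\le3\sqrt{2KM}\,\|B\|_{\mathrm F}\quad\text{whenever }\operatorname{rank}B\le2K. \tag{4}
$$

Consequently, on $\mathcal E$,

$$
\operatorname{rank}\bar X\le K\ \text{ and }\ g(W,H)\ge0\quad\Longrightarrow\quad\|Y-\bar X\|_{\mathrm F}\le\rho_0:=9\sqrt{KM}. \tag{5}
$$

## 3 HALS algorithm and known results

Fix $\delta>0$. One iteration of the algorithm in [15] performs the following updates for $k=1,\dots,K$, where $R_k=X-\sum_{l\ne k}w_lh_l^{\mathrm T}$ and $[\cdot]_+$ is the entrywise positive part:

$$
\tilde w_k\leftarrow\frac{[R_kh_k+\delta w_k]_+}{\|h_k\|_2^2+\delta},\qquad w_k\leftarrow\frac{\tilde w_k}{\|\tilde w_k\|_2},\qquad h_k\leftarrow[R_k^{\mathrm T}w_k]_+ . \tag{6}
$$

If $\tilde w_k=0$, any nonnegative unit vector is taken as $w_k$.

**Theorem 1** (Sano *et al.* [15]) *Let $X\ge0$. Along any sequence generated by (6), $f$ is nonincreasing. The sequence has a limit point, and all its limit points are stationary.*

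Convergence results for a related variant are given in [8]. The following bound on the number of zeros is not used in our proofs, but indicates what is known.

**Theorem 2** (Krone and Kubjas [10]) *An infinitesimally rigid exact nonnegative factorization of rank $K$ has at least $K^2-K+1$ zeros.*

Stationarity alone cannot imply sparsity. If $X$ is positive and $u,v$ are its positive leading singular vectors, then the point with $w_k=u$ and $h_k=\sigma_1(X)v/K$ for all $k$ is stationary and has no zeros. A general bound must therefore involve a measure of how many dimensions the fit really uses.

## 4 Sparsity of stationary points

### 4.1 Main results

**Theorem 3** *Assume (2) with $1/2<\alpha<1$ and $\operatorname{rank}\bar X=o(K)$. Fix $\varepsilon,\lambda\in(0,1)$. With high probability, the following statements hold.*

1. *Every nearly stationary point with $g(W,H)\ge0$ satisfies*
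$$\zeta(W)+\zeta(H)\ge\frac{\operatorname{rank}_\lambda(WH^{\mathrm T})}{K}-\varepsilon .$$
2. *Every nearly stationary point satisfies*
$$\zeta(W)+\zeta(H)\ge\frac{g(W,H)}{K(\sqrt M+\sqrt N)^2}-\varepsilon .$$
3. *Every local minimizer with $g(W,H)\ge0$ satisfies $\zeta(W)+\zeta(H)\ge\frac12-\varepsilon$.*

If $\bar X$ has rank one and $X$ is positive, then $g\ge0$ holds automatically at every stationary point with $Y\ne0$, and hence at every local minimizer. To see this, note that stationarity gives $XY^{\mathrm T}\le YY^{\mathrm T}$ and $X^{\mathrm T}Y\le Y^{\mathrm T}Y$ entrywise. A nonnegative leading right singular vector $v$ of $Y$ therefore satisfies $X^{\mathrm T}Xv\le\sigma_1(Y)^2v$. Pairing this with the Perron vector of $X^{\mathrm T}X$ gives $\sigma_1(X)\le\sigma_1(Y)$. Since $\langle E,Y\rangle=0$, we obtain $\|E\|_{\mathrm F}^2\le\|X\|_{\mathrm F}^2-\sigma_1(X)^2\le\|G\|_{\mathrm F}^2$.

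The next theorem locates the zeros and gives a polynomial rate.

**Theorem 4** *Assume (2) with $1/2<\alpha<1$, $\operatorname{rank}\bar X\le\sqrt N$ and $\liminf M/N>1$. Fix*

$$0<b<c<\min\left\{\frac{2\alpha-1}{24},\ \frac{1-\alpha}{6}\right\}.$$

*With high probability, every nearly stationary point with*

$$g(W,H)\ge(1-N^{-3c})KM \tag{7}$$

*satisfies $\zeta(H)\ge1-N^{-b}$ and $\zeta(W)\le N^{-b}$.*

Condition (7) asks the point to be almost as good as a trivial factorization. Suppose that $\bar X$ has nonnegative rank $r\le\sqrt N$ and entries at least $\frac14\log N$. Use $K-r$ components to copy the first $K-r$ columns of $X$, and $r$ components to reproduce $\bar X$ on the other columns. The gain of this point is a $\chi^2_{(K-r)M}$ variable, so it satisfies (7) with high probability. **For such signals, Theorem 4 applies to every global minimizer.**

For signals of unrestricted rank, we have the following bound.

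**Theorem 5** *Assume (2) with $2/3<\alpha<1$. Fix $\varepsilon,\lambda\in(0,1)$. With high probability, every nearly stationary point satisfies*

$$\zeta(W)+\zeta(H)\ge\frac{2\operatorname{rank}_\lambda(WH^{\mathrm T})}{K}-1-\varepsilon .$$

### 4.2 Short descriptions of factorizations

We first show that a factorization is almost determined by a short label and by one projection of the noise. Put $L=5\mu\sqrt{MN}=N^{1+o(1)}$. A feasible point is called *balanced* if

$$\sum_k\|w_k\|_1^2\le L^2,\qquad\sum_k\|h_k\|_1^2\le L^2,\qquad\|Y\|_{\mathrm F}\le L .$$

It is called *admissible for $X$* if it is balanced and $N^{-2}$-stationary.

**Lemma 1** *On $\mathcal E$, every nearly stationary point can be made admissible by positive column scalings that change neither $Y$ nor the zero patterns.*

**Proof** An exactly stationary point can first be scaled so that each nonzero $w_k$ is a unit vector, and $\|h_k\|_1\le1$ whenever $w_k=0$. In both cases of Definition 2 we then have $|\langle E,Y\rangle|=|\langle\nabla_Wf,W\rangle|\le1$. Hence $\|Y\|_{\mathrm F}\le\|X\|_{\mathrm F}+1\le L$, and nonnegativity gives $\|h_k\|_2\le L$.

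Put $m_k=\|w_k\|_1\|h_k\|_1$. For $w_k\ne0$, replace $(w_k,h_k)$ with $(c_kw_k,h_k/c_k)$, where $c_k=\max\{\sqrt{m_k},1\}/\|w_k\|_1$. Both new columns have squared $\ell_1$-norm at most $m_k+1$, and

$$\sum_k(m_k+1)=\|Y\|_1+K\le\sqrt{MN}\,L+K\le L^2 .$$

Since $1/N\le c_k\le N$, the partial derivatives grow by a factor of at most $N$. □

It therefore suffices to prove the bounds on nearly stationary points for admissible points. For an integer $s\ge K^2$, define

$$e_s=3L^2\sqrt K/s .$$

**Lemma 2** *There is a deterministic list of $N^{O(s)}$ pairs $(\hat W,\hat H)$ such that every balanced point satisfies, for some pair in the list,*

$$\|(W-\hat W)^{\mathrm T}(W-\hat W)\|_{\mathrm F}\le e_s,\qquad\|(H-\hat H)^{\mathrm T}(H-\hat H)\|_{\mathrm F}\le e_s. \tag{8}$$

**Proof** Let $\gamma=L\sqrt K/s$. Round the entries of $W$ independently and without bias to neighboring multiples of $\gamma$, and call the result $\hat W=W+B$. Then $|B_{ik}|\le\gamma$, and the variance $v_{ik}$ of $B_{ik}$ is at most $\min\{\gamma^2,\gamma W_{ik}\}$. Using $\|W\|_1\le L\sqrt K$, we obtain

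$$
\mathbb E\|B^{\mathrm T}B\|_{\mathrm F}^2\le\sum_k\Big(\sum_iv_{ik}\Big)^2+K\gamma^2\sum_{i,k}v_{ik}\le\gamma^2L^2\Big(1+\frac{K^2}{s}\Big)\le2\gamma^2L^2 .
$$

Also $\mathbb E\|\hat W/\gamma\|_1\le s$. By Markov's inequality, some outcome has $\|B^{\mathrm T}B\|_{\mathrm F}\le\sqrt6\,\gamma L\le e_s$ and $\|\hat W/\gamma\|_1\le3s$. There are at most $(MK+1)^{3s}$ nonnegative integer matrices with sum at most $3s$. The argument for $H$ is the same. □

We use (8) through the inequality

$$\|AB^{\mathrm T}\|_{\mathrm F}^2\le\|A^{\mathrm T}A\|_{\mathrm F}\|B^{\mathrm T}B\|_{\mathrm F}. \tag{9}$$

It shows that $Y$ is nearly annihilated by removing $K$ directions on each side. The next lemma shows that about $K$ directions in total are enough.

**Lemma 3** *Let $Z$ be a fixed $M\times N$ matrix of rank $r\le K$. Let $\rho>0$, $\lambda'\ge0$ and $0\le k'\le K$, and put*

$$\Delta=2\sqrt{\rho\big(e_s+\lambda'\sqrt{KN}\big)}+\lambda'\sqrt{KN}+1 .$$

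*There is a deterministic list of $N^{O(s)}$ labels $(\hat W,\hat H,\mathcal U,\mathcal V)$ with the following properties.*

1. *The subspaces $\mathcal U\subseteq\mathbb R^M$ and $\mathcal V\subseteq\mathbb R^N$ contain the column and row spaces of $Z$, respectively, and $\dim\mathcal U+\dim\mathcal V\le k'+2r$.*
2. *Every balanced point with $\|Y-Z\|_{\mathrm F}\le\rho$ and $\operatorname{rank}_{\lambda'}(Y)\le k'$ fits some label. This means that (8) holds and $\|P_{\mathcal U}^\perp YP_{\mathcal V}^\perp\|_{\mathrm F}\le\Delta$.*

**Proof** Take $(\hat W,\hat H)$ from Lemma 2, and put $\mathcal U_0=\operatorname{col}Z+\operatorname{col}\hat W$ and $\mathcal V_0=\operatorname{row}Z+\operatorname{col}\hat H$. By (8) and (9), $\|P_{\mathcal U_0}^\perp YP_{\mathcal V_0}^\perp\|_{\mathrm F}\le e_s$.

Let $Y_1$ be a best approximation of rank at most $k'$ to $Y_0=P_{\operatorname{col}Z}^\perp YP_{\operatorname{row}Z}^\perp$. Then $\|Y_1\|_{\mathrm F}\le\rho$ and $\|Y_0-Y_1\|_{\mathrm F}\le\lambda'\sqrt{KN}$. Choose an orthonormal basis $(x_i)$ of $\operatorname{col}Y_1$ for which the vectors $P_{\mathcal U_0}^\perp x_i$ are mutually orthogonal, and let $a_i$ be their lengths. Writing $Y_1=\sum_ix_iy_i^{\mathrm T}$ and $e'=e_s+\lambda'\sqrt{KN}$, we have

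$$\sum_i\|y_i\|_2^2\le\rho^2,\qquad\sum_ia_i^2\|P_{\mathcal V_0}^\perp y_i\|_2^2\le e'^2 .$$

With $\theta=\sqrt{e'/\rho}$, define

$$\mathcal U=\operatorname{col}Z+\operatorname{span}\{P_{\mathcal U_0}x_i:a_i\le\theta\},\qquad\mathcal V=\operatorname{row}Z+\operatorname{span}\{P_{\mathcal V_0}y_i:a_i>\theta\}.$$

These subspaces have the first property. Moreover,

$$
\|P_{\mathcal U}^\perp Y_1P_{\mathcal V}^\perp\|_{\mathrm F}\le\Big\|\sum_{a_i\le\theta}(P_{\mathcal U_0}^\perp x_i)y_i^{\mathrm T}\Big\|_{\mathrm F}+\Big\|\sum_{a_i>\theta}x_i(P_{\mathcal V_0}^\perp y_i)^{\mathrm T}\Big\|_{\mathrm F}\le\theta\rho+\frac{e'}{\theta}.
$$

Hence $\|P_{\mathcal U}^\perp YP_{\mathcal V}^\perp\|_{\mathrm F}\le\Delta-1$.

Since $\dim\mathcal U_0\le2K$, the subspaces of any given dimension between $\operatorname{col}Z$ and $\mathcal U_0$ have an $N^{-2}$-net of size $N^{O(K^2)}$ in the spectral norm of their projectors. The same holds for $\mathcal V_0$. Moving $\mathcal U$ and $\mathcal V$ to these nets adds an error of at most $2L/N^2\le1$. Since $K^2\le s$, the number of labels is $N^{O(s)}$. □

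Each label defines an orthogonal projection on $\mathbb R^{M\times N}$, namely

$$\mathsf P(A)=A-P_{\mathcal U}^\perp AP_{\mathcal V}^\perp .$$

Its rank is at most $M\dim\mathcal V+N\dim\mathcal U$.

**Lemma 4** *Let $\rho\ge\sqrt{KN}$ and fix a label. Let $X=\bar X+G$ and $X'=\bar X+G'$, where $\|G\|_2,\|G'\|_2\le3\sqrt M$ and $\mathsf P(G)=\mathsf P(G')$. Suppose that $(W,H)$ and $(W',H')$ are admissible for $X$ and $X'$, respectively, that both fit the label, and that $\|Y-\bar X\|_{\mathrm F},\|Y'-\bar X\|_{\mathrm F}\le\rho$. Then*

$$\|Y-Y'\|_{\mathrm F}^2\lesssim\rho e_s+\sqrt{KN}\,\Delta .$$

**Proof** We expand

$$Y'-Y=(W'-W)H^{\mathrm T}+W(H'-H)^{\mathrm T}+(W'-W)(H'-H)^{\mathrm T}.$$

Since $W'\ge0$, admissibility gives $\langle E,(W'-W)H^{\mathrm T}\rangle\le N^{-2}(\|W'\|_1+\|W\|_1)\le1$. The second term is bounded in the same way. The third has rank at most $K$ and, by (8) and (9), Frobenius norm at most $4e_s$. Using $E=G+\bar X-Y$ and (4), we get $\langle E,Y'-Y\rangle\lesssim\rho e_s+1$.

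Adding the same inequality with the two points exchanged yields

$$\|Y'-Y\|_{\mathrm F}^2+\langle G-G',Y'-Y\rangle\lesssim\rho e_s+1 .$$

Because $\mathsf P(G-G')=0$, the inner product equals $\langle G-G',P_{\mathcal U}^\perp(Y'-Y)P_{\mathcal V}^\perp\rangle$. By (4), its absolute value is $O(\sqrt{KN}\,\Delta)$. □

### 4.3 Multipliers as a representation of the noise

We next show that noise has no sparse representation in any dictionary of $K$ atoms, whereas the multipliers provide one with as many terms as there are zeros.

**Lemma 5** *Let $n\in\{M,N\}$ and $d\le2K$, and let $\Xi$ be a standard Gaussian $d\times n$ matrix. Fix a $d\times n$ matrix $F$, an orthogonal projector $P$ on $\mathbb R^n$ of rank $n-p$, and $t\ge1$. Let $0\le\nu\le Kn$ be an integer with $D:=d(n-p)-\nu\ge1$. Consider the event that*

$$\|(\Xi+F-C\Gamma)P\|_{\mathrm F}\le t$$

*for some $C\in\mathbb R^{d\times K}$ and $\Gamma\in\mathbb R^{K\times n}$ of Frobenius norm at most $N^3$, where $\Gamma$ has at most $\nu$ nonzero entries. Its probability is at most*

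$$N^{O(K^2)}\binom{Kn}{\nu}\Big(\frac{11t^2}{D}\Big)^{D/2}.$$

**Proof** Replace $C$ with a point of an $N^{-3}$-net of size $N^{O(K^2)}$. The error becomes at most $2t$. For a fixed net point and a fixed set of $\nu$ positions, the matrices $C\Gamma P$ lie in a subspace of dimension at most $\nu$. The matrix $\Xi P$ is standard Gaussian in a space of dimension $d(n-p)$. Thus a $D$-dimensional standard Gaussian vector must fall into a fixed ball of radius $2t$. Multiplying the volume of this ball by the maximal density gives the bound $(4et^2/D)^{D/2}$, and a union bound completes the proof. □

**Lemma 6** *Suppose that $\mathcal E$ holds and $(W,H)$ is admissible. Let $0<\lambda\le1\le\tau$. Let $Y'$ be any $M\times N$ matrix, and let $U$ have $d$ orthonormal columns in the span of the left singular vectors of $Y'$ whose singular values exceed $\lambda\sqrt N$. Let $P$ be an orthogonal projector with $\|(\bar X-Y')P\|_2\le\tau\sqrt N$. Then there are $C\in\mathbb R^{d\times K}$ and $\Gamma\in\mathbb R^{K\times N}$ of Frobenius norm at most $N^3$ such that $\Gamma$ has at most $\zeta(H)KN$ nonzero entries and*

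$$\big\|\big(U^{\mathrm T}G+U^{\mathrm T}(\bar X-Y')-C\Gamma\big)P\big\|_{\mathrm F}\lesssim\frac\tau\lambda\big(\|Y-Y'\|_{\mathrm F}+\sqrt K\big).$$

**Proof** Let $\Pi$ project onto the left singular vectors of $Y$ with singular values at least one. Then $\Pi U=YR$ for some $R$ with $\|R\|_2\le1$. Also $U=Y'R'$ with $\|R'\|_2\le1/(\lambda\sqrt N)$, so

$$\|(I-\Pi)U\|_{\mathrm F}\le\frac{\|Y-Y'\|_{\mathrm F}+\sqrt K}{\lambda\sqrt N}.$$

We decompose

$$U^{\mathrm T}(X-Y')=R^{\mathrm T}H\,(W^{\mathrm T}E)+(\Pi U)^{\mathrm T}(Y-Y')+((I-\Pi)U)^{\mathrm T}(X-Y').$$

After multiplication by $P$, the last two terms obey the required bound, because $\|(X-Y')P\|_2\lesssim\tau\sqrt N$.

For the first term, put $C=R^{\mathrm T}H$. Obtain $\Gamma$ from $W^{\mathrm T}E=-(\nabla_Hf)^{\mathrm T}$ by setting to zero the entries at which $H^{\mathrm T}$ is positive. Those entries are at most $N^{-2}$ in absolute value, so the resulting error is at most $LN^{-2}\sqrt{KN}\le1$. Finally, $\|C\|_{\mathrm F}\le L$ and $\|\Gamma\|_{\mathrm F}\le2L^2$. □

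Combining Lemmas 4–6, we obtain the central estimate.

**Lemma 7** *For each $\varepsilon\in(0,1)$ there is a constant $\beta>0$ with the following property. Let $\tau=\mu\log N$, or let $\tau=1$ and $\operatorname{rank}\bar X\le K$. Suppose that $\lambda\in(0,1]$, $\rho\ge\sqrt{KN}$ and*

$$\tau^2\big(\rho e_s+\sqrt{KN}\,\Delta\big)\le\beta\lambda^2KN. \tag{10}$$

*Fix a label and an integer $k\le K$. On $\mathcal E$, outside an event of probability at most $2e^{-KN}$, every admissible point that fits the label and has $\|Y-\bar X\|_{\mathrm F}\le\rho$ and $\operatorname{rank}_\lambda(Y)\ge k$ satisfies*

$$\zeta(H)\ge\frac{k-\dim\mathcal U}{K}-\varepsilon,\qquad\zeta(W)\ge\frac{k-\dim\mathcal V}{K}-\varepsilon .$$

**Proof** We prove the first inequality. The second follows by transposition, which changes only constants because $M=O(N)$. Put $d=k-\dim\mathcal U$. We may assume that $d>\varepsilon K$.

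Let $\mathcal B\subseteq\mathcal E$ be the event that some point with the stated properties violates the inequality. It is semialgebraic and hence measurable. Condition on $\mathsf P(G)$. If the corresponding section of $\mathcal B$ is nonempty, fix one matrix $G'$ in it, together with a violating point whose product is $Y'$. Conditionally, $Y'$ is deterministic.

Choose $d$ orthonormal vectors that are orthogonal to $\mathcal U$ and lie in the span of the $k$ leading left singular vectors of $Y'$. Let them be the columns of $U$. Let $\mathcal V_1$ be spanned by the right singular vectors of $\bar X-Y'$ with singular values above $\tau\sqrt N$. Its dimension is $O(N/\log^2N)$ in the first case for $\tau$, and at most $2K$ in the second. Thus $P=P_{\mathcal V+\mathcal V_1}^\perp$ has rank $N-p$ with $p=o(N)$.

The matrix $P_{\mathcal U}^\perp GP_{\mathcal V}^\perp$ is independent of $\mathsf P(G)$. Hence the conditional law of $U^{\mathrm T}GP$ is that of $\Xi P$. By Lemmas 4 and 6, and by (10), every $G$ in the section of $\mathcal B$ belongs to the event of Lemma 5 with

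$$F=U^{\mathrm T}(\bar X-Y'),\qquad t^2=C_1\beta KN,\qquad\nu=\lfloor dN-\varepsilon KN\rfloor ,$$

where $C_1$ is a constant. Here $D\ge\varepsilon KN-Kp\ge\varepsilon KN/2$. For sufficiently small $\beta$, the conditional probability is therefore at most

$$N^{O(K^2)}\,2^{KN}\,(22C_1\beta/\varepsilon)^{\varepsilon KN/4}\le e^{-KN},$$

because $K^2\log N=o(KN)$. □

### 4.4 Proof of Theorems 3 and 5

In both proofs we take $s=\lceil KN^{1-a}\rceil$ for a small constant $a\in(0,1-\alpha)$. Then $s\ge K^2$ and there are $e^{o(KN)}$ labels. Hence, if (10) holds, the conclusion of Lemma 7 holds with high probability for all labels and all $k,k'$ at once. For the points covered by Lemmas 3 and 7, adding the two inequalities gives

$$\zeta(W)+\zeta(H)\ge\frac{2k-k'-2r}{K}-2\varepsilon. \tag{11}$$

Since $\varepsilon$ is arbitrary, constant multiples of it are harmless.

**Proof of Theorem 5** Take $Z=0$, $\rho=2L$, $k'=K$, $\lambda'=0$ and $\tau=\mu\log N$. Every balanced point then fits a label and has $\|Y-\bar X\|_{\mathrm F}\le\rho$. We have

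$$\frac{\rho e_s}{KN}\le N^{1+a-3\alpha/2+o(1)}.$$

If $a<3\alpha/2-1$, this quantity and $\Delta/\sqrt{KN}$ are polynomially small, so (10) holds. Apply (11) with $k=\operatorname{rank}_\lambda(Y)$. □

**Proof of Theorem 3** We begin with the first statement. Take $Z=\bar X$, $\rho=\rho_0$, $\tau=1$ and $a<\alpha-1/2$. By (5), every point with $g\ge0$ has $\|Y-\bar X\|_{\mathrm F}\le\rho$. Since $e_s=o(\sqrt{KN})$,

$$\rho e_s+\sqrt{KN}\,\Delta\lesssim\big(\sqrt{\lambda'}+o(1)\big)KN\qquad(0\le\lambda'\le1).$$

Put $J=\lceil1/\varepsilon\rceil$. We can thus choose constants $\lambda=\lambda_0>\lambda_1>\dots>\lambda_J>0$ such that (10) holds with $(\lambda_i,\lambda_{i+1})$ in place of $(\lambda,\lambda')$ for each $i<J$. With high probability, (11) holds for all these pairs.

For a given point, the numbers $k_i=\operatorname{rank}_{\lambda_i}(Y)$ are nondecreasing and at most $K$. Hence $k_{i+1}-k_i\le\varepsilon K$ for some $i$. Using (11) with $k=k_i$ and $k'=k_{i+1}$, together with $r=o(K)$, gives $\zeta(W)+\zeta(H)\ge k_0/K-4\varepsilon$.

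For the second statement, we may assume $g\ge0$. Let $s_i$ be the singular values of $Y-\bar X$. At most $2K$ of them are nonzero, and at most $\operatorname{rank}_\lambda(Y)+r$ exceed $\lambda\sqrt N$. Therefore

$$g\le\sum_i\big(2\|G\|_2s_i-s_i^2\big)\le\big(\operatorname{rank}_\lambda(Y)+r\big)\|G\|_2^2+4\lambda K\sqrt N\,\|G\|_2 .$$

With high probability, $\|G\|_2\le(1+o(1))(\sqrt M+\sqrt N)$. The claim follows from the first statement with a sufficiently small $\lambda$.

For the third statement, we show that the remaining $j=K-\operatorname{rank}_\lambda(Y)$ dimensions also force zeros at a local minimizer:

$$\zeta(W)+\zeta(H)\ge j/K-16\lambda^2-o(1). \tag{12}$$

Averaging (12) with the first statement, for a sufficiently small $\lambda$, then completes the proof.

For $\iota>0$, put $Q_W=W^{\mathrm T}W+\iota I$ and $Q_H=H^{\mathrm T}H+\iota I$. Write $Q_H^{1/2}Q_WQ_H^{1/2}=OS^2O^{\mathrm T}$, with $O$ orthogonal and $S$ positive diagonal in nonincreasing order. The matrix $T=Q_H^{-1/2}OS^{1/2}$ satisfies

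$$T^{\mathrm T}Q_HT=T^{-1}Q_WT^{-\mathrm T}=S .$$

As $\iota\to0$, the diagonal of $S$ tends to $\sigma_1(Y),\dots,\sigma_K(Y)$. Let $T_1$ and $T_2$ consist of the last $j$ columns of $T$ and $T^{-\mathrm T}$, respectively. For small $\iota$,

$$T_1^{\mathrm T}T_2=I,\qquad\|HT_1\|_2^2\le2\lambda\sqrt N,\qquad\|WT_2\|_2^2\le2\lambda\sqrt N .$$

Suppose that row $m$ of $W$ has $z_m$ zeros. Let $\Pi_m$ project onto the vectors $x\in\mathbb R^j$ for which $T_1x$ vanishes at these positions. Define $z_n'$ and $\Pi_n'$ in the same way from row $n$ of $H$ and $T_2$.

Take $x_m\in\operatorname{range}\Pi_m$ and $y_n\in\operatorname{range}\Pi_n'$ with $\sum_m\|x_m\|_2^2=\sum_n\|y_n\|_2^2=1$. Let $A$ and $B$ have rows $(T_1x_m)^{\mathrm T}$ and $(T_2y_n)^{\mathrm T}$. The point $(W+tA,H+tB)$ is feasible for small $t$ of either sign, so the second derivative of $f$ along this line is nonnegative at $t=0$. This gives

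$$\sum_{m,n}E_{mn}\,x_m^{\mathrm T}y_n=\langle E,AB^{\mathrm T}\rangle\le\tfrac12\|AH^{\mathrm T}+WB^{\mathrm T}\|_{\mathrm F}^2\le4\lambda\sqrt N .$$

Thus the matrix with blocks $E_{mn}\Pi_m\Pi_n'$ has spectral norm at most $4\lambda\sqrt N$. Its rank is at most $KN$, so

$$\sum_{m,n}E_{mn}^2\|\Pi_m\Pi_n'\|_{\mathrm F}^2\le16\lambda^2KMN .$$

By (5), $\|E-G\|_{\mathrm F}=o(N)$. Replacing $E$ with $G$ therefore changes the left side by $o(KMN)$. The ranges of $\Pi_m$ and $\Pi'_n$ intersect in dimension at least $j-z_m-z_n'$, so $\|\Pi_m\Pi_n'\|_{\mathrm F}^2\ge j-z_m-z_n'$. By (3), with high probability all rows of $G$ have squared norm $(1+o(1))N$ and all columns have squared norm $(1+o(1))M$. The left side is thus at least

$$MN\big(j-K\zeta(W)-K\zeta(H)\big)-o(KMN),$$

which proves (12). □

### 4.5 Proof of Theorem 4

Put $\eta=N^{-3c}$ and $q=N^{-b}$. Apply Lemma 3 with $Z=\bar X$, $\rho=\rho_0$, $k'=K$, $\lambda'=0$ and $s=\lceil\eta^2KN\rceil$. The assumptions $6c<1-\alpha$ and $12c<\alpha-1/2$ give

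$$s\ge K^2,\qquad r\le\eta K,\qquad e_s\le\eta^2\sqrt{KN},\qquad\Delta\lesssim\eta\sqrt{KN}.$$

By (3) and a union bound, with high probability every label satisfies

$$\|\mathsf P(G)\|_{\mathrm F}^2\le M\dim\mathcal V+N\dim\mathcal U+O(\eta KN\log N). \tag{13}$$

Since $\liminf M/N>1$, with high probability we also have $\sigma_N(G)>\lambda\sqrt N$ for some constant $\lambda\in(0,1)$. It remains to bound the probability that these events and $\mathcal E$ hold while the theorem fails.

We first identify the fit. Let $(W,H)$ be admissible and satisfy (7). By (5), it fits some label. Put $Y^\perp=P_{\mathcal U}^\perp YP_{\mathcal V}^\perp$. Since $\mathsf P(\bar X)=\bar X$,

$$g=\|\mathsf P(G)\|_{\mathrm F}^2-\|\mathsf P(E)\|_{\mathrm F}^2+2\langle G,Y^\perp\rangle-\|Y^\perp\|_{\mathrm F}^2 .$$

By (4), the inner product is $O(\eta KN)$. Together with (7) and (13), this gives

$$\|\mathsf P(E)\|_{\mathrm F}^2+(M-N)\dim\mathcal U+M(K+2r-\dim\mathcal U-\dim\mathcal V)\preccurlyeq\eta KN .$$

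All three terms on the left are nonnegative. Hence $\dim\mathcal U\preccurlyeq\eta K$ and

$$|K-\dim\mathcal V|\preccurlyeq\eta K. \tag{14}$$

Define $Y'=XP_{\mathcal V}=\bar X+GP_{\mathcal V}$. Since $Y-Y'=-\mathsf P(E)+Y^\perp+P_{\mathcal U}GP_{\mathcal V}^\perp$, we obtain

$$\|Y-Y'\|_{\mathrm F}^2\preccurlyeq\eta KN. \tag{15}$$

Now fix a label satisfying (14). We show that each way of violating the theorem leads to an event of Lemma 5.

Suppose that $\zeta(W)>q$. Let the columns of $V$ be an orthonormal basis of $\mathcal V$. By (15),

$$\|V^{\mathrm T}G^{\mathrm T}+V^{\mathrm T}\bar X^{\mathrm T}-(V^{\mathrm T}H)W^{\mathrm T}\|_{\mathrm F}^2\preccurlyeq\eta KN .$$

This is the event of Lemma 5 with $n=M$, $d=\dim\mathcal V$, $p=0$ and $\Gamma=W^{\mathrm T}$.

Suppose next that $\zeta(H)<1-q$. Condition on $GP_{\mathcal V}$, which fixes $Y'$. We need only consider values of $GP_{\mathcal V}$ that have $\dim\mathcal V$ singular values above $\lambda\sqrt N$. Then $Y'$ has at least $d=\dim\mathcal V-r$ such singular values. Let $U$ consist of its $d$ leading left singular vectors, and put $P=P_{\mathcal V}^\perp$. We have $(\bar X-Y')P=0$, and the conditional law of $U^{\mathrm T}GP$ is that of $\Xi P$. By (15) and Lemma 6 with $\tau=1$, the event of Lemma 5 occurs with $n=N$ and $p=\dim\mathcal V$.

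In both cases we may take $\nu=\lfloor(1-q)Kn\rfloor$ and $t^2=N^{o(1)}\eta KN$. By (14) and $K/N=o(q)$, we have $D=(1+o(1))qKn$. The logarithm of the bound in Lemma 5 is therefore at most

$$O(K^2\log N)+\Big(b+\frac{b-3c}{2}+o(1)\Big)qKn\log N=-\Big(\frac{3(c-b)}{2}-o(1)\Big)qKn\log N .$$

There are $N^{O(s)}$ labels and $s=o(qKN)$. A union bound completes the proof. □

## 5 Sharpness of the exponents

The next theorem shows that Theorems 3 and 4 fail for $\alpha<1/2$, and that Theorem 5 fails for $\alpha<2/3$. Its second case also shows that the assumption on the rank of the signal in Theorem 3 cannot be dropped.

**Theorem 6** *Assume (2). In each of the following cases, with high probability $X$ is positive, and every global minimizer satisfies $\operatorname{rank}_{1/2}(WH^{\mathrm T})=K$ and $\zeta(W)+\zeta(H)\le2K/N$.*

1. *$\alpha<1/2$, and all entries of $\bar X$ equal $\log N$.*
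2. *$\alpha<2/3$, and $\bar X$ is the rank-$K$ signal with entries in $[\frac14\log N,\,7\log N]$ constructed below.*

**Proof** Let $X_K$ be the best rank-$K$ approximation of $X$, which is almost surely unique. Suppose that $X_K$ has a nonnegative factorization with $K$ components. Then every global minimizer has $Y=X_K$, so its columns are nonzero vectors in the column and row spaces of $X_K$. Almost surely, no such vector has $K$ zeros. Indeed, this holds for $X=G$ by rotation invariance, and the laws of $X$ and $G$ have the same null sets. It thus suffices to construct a nonnegative factorization of $X_K$ and to check that $\sigma_K(X)>\sqrt N/2$.

We use the following fact. If a random vector $x$ is rotation invariant in a subspace of dimension at least $N/2$, then its entries are $\preccurlyeq\|x\|_2/\sqrt N$ in absolute value, with probability at least $1-N^{-3}$.

*Case 1.* With high probability, $\sigma_1(X)\ge N$, $\sigma_2(X)\le\|G\|_2$ and $\sigma_K(X)\ge\sigma_{K+1}(G)>\sqrt N/2$. The leading singular vectors are within $O(N^{-1/2})$ of the positive constant unit vectors.

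Write $X_K=USV^{\mathrm T}$, and choose an orthogonal $K\times K$ matrix $\Omega$ whose first row has all entries $K^{-1/2}$. Put $W=US^{1/2}\Omega$ and $H=VS^{1/2}\Omega$. Each column is the sum of a constant vector with entries $\gtrsim K^{-1/2}$ and a remainder of norm $O(N^{1/4})$.

Let $O_1$ and $O_2$ be independent uniformly random orthogonal matrices that fix the constant vectors. Then $O_1XO_2^{\mathrm T}$ has the same law as $X$, and its best rank-$K$ approximation is $(O_1W)(O_2H)^{\mathrm T}$. The rotated remainders have entries $\preccurlyeq N^{-1/4}$. Since $\alpha<1/2$, both factors are positive with high probability.

*Case 2.* Choose a prime $\ell\in[\sqrt K,2\sqrt K]$ and put $K_0=\ell^2+\ell+1$. By Singer's theorem [17], there is a set $\mathcal D$ of $\ell+1$ residues modulo $K_0$ such that each nonzero residue is a difference of two elements in exactly one way. Let $B$ be the $K_0\times K_0$ matrix with $B_{ij}=1$ if $j-i\in\mathcal D$ and $B_{ij}=0$ otherwise. Then $B^{\mathrm T}B=BB^{\mathrm T}=\ell I+\mathbf 1\mathbf 1^{\mathrm T}$, and the entries of $B^2$ are at most $2$. Hence $\tilde B=B+\mathbf 1\mathbf 1^{\mathrm T}/\ell$ has singular values at least $\sqrt\ell$, and the entries of $\tilde B^2$ are at most $7$.

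Take the first $K$ columns of $\sqrt{\log N}\,\tilde B$ and of $\sqrt{\log N}\,\tilde B^{\mathrm T}$, and repeat their rows periodically to obtain $W_0\in\mathbb R^{M\times K}$ and $H_0\in\mathbb R^{N\times K}$. The signal $\bar X=W_0H_0^{\mathrm T}$ has entries in the stated range. Both factors have entries at least $N^{-\alpha/2-o(1)}$ and singular values at least

$$\omega=\sqrt{\ell\lfloor N/K_0\rfloor}=N^{1/2-\alpha/4+o(1)}.$$

In particular, $\sigma_K(X)\ge\omega^2-\|G\|_2>\sqrt N$ on $\mathcal E$. Put $\mathcal U=\operatorname{col}W_0$ and $\mathcal V=\operatorname{col}H_0$. By periodicity, unit vectors in $\mathcal U$ have entries $\preccurlyeq N^{(\alpha-1)/2}$.

Let $E=X-X_K$, so that $\|E\|_2\le\|G\|_2$. Since $P_{\operatorname{col}E}\bar X=E-P_{\operatorname{col}E}G$, we have $\|P_{\operatorname{col}E}P_{\mathcal U}\|_2\le2\|G\|_2/\omega^2$. The same holds for the row spaces, and therefore

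$$\|P_{\mathcal U}EP_{\mathcal V}\|_2\lesssim N^{3/2}/\omega^4 .$$

With $R=H_0(H_0^{\mathrm T}H_0)^{-1}$, define

$$W=X_KR=W_0+GR-P_{\mathcal U}^\perp ER-P_{\mathcal U}ER .$$

With high probability, the entries of $GR$ are $\preccurlyeq1/\omega$. So are those of $P_{\mathcal U}^\perp ER$, whose columns are rotation invariant in $\mathcal U^\perp$. The entries of the last term are $\preccurlyeq N^{(\alpha-1)/2}N^{3/2}/\omega^5=N^{7\alpha/4-3/2+o(1)}$. For $\alpha<2/3$, both bounds are polynomially smaller than $N^{-\alpha/2}$. Hence $W$ is positive.

Since $\|W-W_0\|_2\le2\|G\|_2/\omega$, we have $\sigma_K(W)\ge\omega/2$. Thus $X_K=WH^{\mathrm T}$ for a unique $H$, and $H^{\mathrm T}R=I$ shows that $P_{\mathcal V}H=H_0$. Moreover,

$$\|H-H_0\|_2\le\frac{\|X_KP_{\mathcal V}^\perp\|_2}{\sigma_K(W)}\le\frac{2\|G\|_2}{\omega}.$$

The columns of $H-H_0$ are rotation invariant in $\mathcal V^\perp$, so their entries are $\preccurlyeq1/\omega$. Hence $H$ is positive as well. □

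For the constant signal in Case 1, Theorems 3, 4 and 6 establish a transition at $\alpha=1/2$. Below it, every global minimizer has a vanishing fraction of zeros. Above it, every local minimizer has a fraction of zeros bounded away from zero. If $\liminf M/N>1$, the limit of $\zeta(H)$ at global minimizers jumps from $0$ to $1$.

## 6 Applicability to the HALS algorithm

**Theorem 7** *Assume (2), and fix $\delta>0$ and $A>0$. With high probability, the following statements hold.*

1. *From every initial point with $f\le N^A$, all but at most $N^{O(1)}$ iterates of (6) are nearly stationary. The first two statements of Theorem 3, Theorem 4 and Theorem 5 apply to these iterates under their respective hypotheses.*
2. *Assume the hypotheses of Theorem 4 on $\alpha$, $M$, $b$ and $c$, and let $\bar X$ have rank one and entries at least $\frac14\log N$. Start from the point that copies the first $K-1$ columns of $X$ and uses the best rank-one approximation of the other columns as its last component. Then all but at most $N^{O(1)}$ iterates, and all limit points, satisfy $\zeta(H)\ge1-N^{-b}$ and $\zeta(W)\le N^{-b}$.*

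**Proof** The vector $\tilde w_k$ minimizes $f+\frac\delta2\|w-w_k\|_2^2$ over the $k$-th column $w\ge0$. Normalizing $\tilde w_k$ while multiplying $h_k$ by $\|\tilde w_k\|_2$ leaves $f$ unchanged. The last update in (6) then minimizes a $1$-strongly convex function of $h_k$ over $h_k\ge0$.

Consider an iteration other than the first, and let $\Delta f$ be its total decrease of $f$. Denote the old columns by $w_k,h_k$ and the new ones by $w_k^+,h_k^+$. Then $\|w_k\|_2=1$ and

$$\frac\delta2\sum_k\|\tilde w_k-w_k\|_2^2+\frac12\sum_k\big\|h_k^+-\|\tilde w_k\|_2h_k\big\|_2^2\le\Delta f .$$

Since $f\le N^A$ and the components are nonnegative, $\|h_k\|_2\le N^{O(1)}$ on $\mathcal E$. Suppose that $\Delta f<\delta/8$. Then $\tilde w_k\ne0$, so $w_k^+$ has the same zero pattern as $\tilde w_k$. Moreover, all intermediate points of the iteration are within $N^{O(1)}\sqrt{\Delta f}$ of its final point.

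Just after $\tilde w_k$ is computed, the vector $\nabla_{w_k}f+\delta(\tilde w_k-w_k)$ is nonnegative and vanishes on the support of $\tilde w_k$. Just after $h_k^+$ is computed, $\nabla_{h_k}f$ is nonnegative and vanishes on the support of $h_k^+$. The gradient is $N^{O(1)}$-Lipschitz on the region involved. Hence the final point is $N^{O(1)}\sqrt{\Delta f}$-stationary.

It follows that every later iteration that does not end at a nearly stationary point decreases $f$ by at least $N^{-O(1)}$. Since $0\le f\le N^A$, there are at most $N^{O(1)}$ such iterations. This proves the first statement.

The initial point in the second statement is feasible by the Perron–Frobenius theorem. It is at least as good as the point described after Theorem 4, so it satisfies (7). Because $f$ is nonincreasing, all iterates and limit points satisfy (7). The conclusion follows from the first statement and Theorems 1 and 4. □

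## 7 Conclusions

We have proved that unpenalized NMF produces exact zeros on large Gaussian-perturbed matrices, even when the signal has no sparse structure. For low-rank signals and $N^{1/2}\ll K\ll N$ on the polynomial scale, the effective rank of any stationary point with nonnegative gain gives a lower bound on its number of zeros. For rectangular data, a stationary point nearly as good as copying columns has one polynomially sparse factor and one almost dense factor. The exponent $1/2$ is sharp, as is the exponent $2/3$ for arbitrary signals. In this model, the zeros that the update rule of [15] permits do occur, after polynomially many iterations from an explicit initial point.

The results are asymptotic and do not predict the percentages observed in [15]. We have not optimized the exponent in Theorem 4 or the constant $1/2$ for local minimizers. We also have not shown that the HALS algorithm reaches an effective rank of order $K$ from a random initial point. Proving this, and extending the analysis to count data, are natural directions for future work.
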